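# Convergence Rates for Reduced Basis Methods in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak greedy algorithm yields reduced bases whose errors inherit the decay of the Kolmogorov widths $d_n$ of the solution manifold, but each of its steps is a global optimization over the parameter domain. We study which rates remain when the total work is polynomial in the size of the problem, including the number of parameters. The problems considered are finite dimensional, symmetric, uniformly elliptic, and affine in a parameter that ranges over a cube.

We give a randomized polynomial time greedy algorithm whose error with $2n$ snapshots is, with high probability and down to any prescribed tolerance, at most $3d_n^{\,c/\ln(n+1)}$. Here $c$ depends only on the ellipticity, and no decay or sparsity in the parameters is assumed. Widths $e^{-n^\alpha}$ therefore give errors $Ce^{-cn^\alpha/\ln n}$, and $Ce^{-cn^\alpha}$ when $\alpha>1$.

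Assuming $\mathrm{NP}\ne\mathrm{RP}$, the power of the logarithm is optimal: for rational $0<\alpha<1$, no polynomial time method, greedy or not, can replace $\ln n$ by $(\ln n)^\beta$ with $\beta<1$. Under the same assumption, widths $n^{-\alpha}$ guarantee no algebraic rate in polynomial time, however large $\alpha$ is. This already occurs for seven-point discretizations of diffusion equations with rough, high contrast nominal coefficients, with errors measured in the nominal energy norm.

**Key Words:** reduced basis, weak greedy algorithm, Kolmogorov widths, convergence rates, high dimensional parameter domains, computational complexity.

**Mathematical Subject Classification:** 41A25, 41A46, 65N15, 65Y20, 68Q17.

# 1 Introduction

## 1.1 Reduced bases for affine problems

Let $\mathcal H$ be a real space of large finite dimension $N$, such as a finite element space. Let $a_\mu$ be symmetric bilinear forms on $\mathcal H$ that are affine in $\mu\in D:=[-1,1]^d$ and uniformly elliptic. Given a functional $L$, define $u_\mu$ by
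$$a_\mu(u_\mu,v)=L(v),\qquad v\in\mathcal H .$$
We take the nominal form $a_0$ as the inner product of $\mathcal H$. Since $D=-D$, uniform ellipticity means that $|a_\mu(v,v)-\|v\|^2|\le\rho\|v\|^2$ for some $\rho<1$. After scaling $L$, the problem reads
$$u_\mu=f+B(\mu)u_\mu,\qquad B(\mu)=\sum_{j=1}^d\mu_jB_j,\qquad \max_{\mu\in D}\|B(\mu)\|\le\rho,\qquad 0<\|f\|\le1-\rho, \tag{1.1}$$
with self-adjoint $B_j$. We denote the class of these problems by $\mathcal P_\rho$. It places no restriction on $N$ or $d$. From (1.1),
$$\|u_\mu\|\le1,\qquad \|u_\mu-u_{\mu'}\|\le\frac{\rho}{1-\rho}\|\mu-\mu'\|_\infty,\qquad \mu,\mu'\in D. \tag{1.2}$$

The offline stage of a reduced basis method looks for a small subspace $V$ that approximates all of $\mathcal F:=\{u_\mu:\mu\in D\}$. Its error, and the Kolmogorov width with which that error is compared, are
$$\operatorname{dist}(\mathcal F,V):=\max_{\mu\in D}\operatorname{dist}(u_\mu,V),\qquad d_n=d_n(\mathcal F):=\min_{\dim V\le n}\operatorname{dist}(\mathcal F,V).$$

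## 1.2 The weak greedy algorithm and its cost

Suppose that snapshots $f_0,\dots,f_{n-1}\in\mathcal F$ have been found. Let $V_n$ be their span and $\sigma_n:=\operatorname{dist}(\mathcal F,V_n)$. The weak greedy algorithm with constant $0<\gamma\le1$ continues with any $f_n\in\mathcal F$ such that
$$\operatorname{dist}(f_n,V_n)\ge\gamma\sigma_n. \tag{1.3}$$

After a first analysis in [7], Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk [5] proved that $d_n=O(n^{-\alpha})$ implies $\sigma_n=O(n^{-\alpha})$. They also obtained a result for the rates $e^{-an^\alpha}$. DeVore, Petrova and Wojtaszczyk [9] showed that $\sigma_{2n}\le\gamma^{-1}\sqrt{2d_n}$, so these rates too are inherited, with a smaller $a$.

These theorems count snapshots and leave aside the work of finding them. The residual is an inexpensive surrogate for the error at one parameter, but (1.3) requires its approximate maximization over $D$. A training set that resolves $D$ has size exponential in $d$.

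The closest earlier work on this difficulty is that of Cohen, Dahmen, DeVore and Nichols [8]; see also [4]. They show that random training sets of size polynomial in $1/\varepsilon$ suffice for accuracy $\varepsilon$, with some loss of rate. They assume that $\mu\mapsto u_\mu$ is approximated uniformly at a rate $m^{-r}$, $r>2$, by polynomials with downward closed index sets of size $m$. This assumption is additional to the decay of the widths. Moreover, when the convergence is exponential, a cost polynomial in $1/\varepsilon$ need not be polynomial in $n$.

Some related tasks are known to be NP-hard, including exact enclosure for interval linear systems [15] and approximation of the widths of finite sets [18]. Such results do not decide which rates can be attained. Indeed, on an explicitly listed finite set, the greedy algorithm runs in polynomial time and has all the rates above.

## 1.3 Polynomial time methods

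A problem is specified by the rational matrices of the $d+1$ forms that make up $a_\mu$, and by the rational vector of $L$. Its *size* is the number of bits in these data.

A *polynomial time method* is a randomized algorithm that receives a problem and an integer $n$, runs in time polynomial in $n$ and the size, and returns at most $n$ rational vectors. These need not be snapshots. The method *attains the rate* $(\varepsilon_n)$ on a class of problems if, for every problem in the class and every $n\ge2$, the span $V$ of its output satisfies $\operatorname{dist}(\mathcal F,V)\le\varepsilon_n$ with probability at least $2/3$.

Our upper bounds are unconditional. The lower bounds assume $\mathrm{NP}\neq\mathrm{RP}$, that is, that satisfiability has no randomized polynomial time algorithm.

## 1.4 Aim, results and outline

Our aim is to find out how much of the theory in [5, 9] can be realized by polynomial time methods when only the widths are known to decay.

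In §2 we construct a substitute for (1.3). The Galerkin solution in an $m$-dimensional space depends on at most $m^2$ linear functionals of $\mu$, and the residual is affine once these are fixed. We treat the first group of variables by a search along a random ray and the rest by semidefinite programming.

In §3 we show that the resulting greedy algorithm satisfies, with high probability and down to a prescribed tolerance,
$$\sigma_{2n}\le3\,d_n^{\,c/\ln(n+1)},\qquad c=c(\rho)>0. \tag{1.4}$$

In §4 we show that the power of the logarithm in (1.4) cannot be lowered. For algebraically decaying widths, (1.4) gives no decay, and we prove that in this case no algebraic rate is attainable. The results for $\mathcal P_\rho$ are summarized below, up to constant factors. The last column assumes $\mathrm{NP}\ne\mathrm{RP}$.

| Bound on $d_n$ | Weak greedy [5, 9] | Attained in polynomial time | Not attainable in polynomial time |
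|---|---|---|---|
| $e^{-n^\alpha}$, $\alpha>1$ | $e^{-cn^\alpha}$ | $e^{-cn^\alpha}$ | |
| $e^{-n^\alpha}$, $0<\alpha<1$ rational | $e^{-cn^\alpha}$ | $e^{-cn^\alpha/\ln n}$ | $e^{-cn^\alpha/(\ln n)^\beta}$, any $\beta<1$, $c>0$ |
| $n^{-\alpha}$, $\alpha>0$ | $n^{-\alpha}$ | | $n^{-\beta}$, any $\beta>0$ |

The examples for the second row are general affine problems. Those for the third are discretized diffusion equations. For widths $e^{-n}$ we obtain $e^{-cn/\ln n}$ and do not decide whether the logarithm is needed.

# 2 A selection step of polynomial cost

In this section and the next, $c,C,C_0$ are positive constants that depend only on $\rho$, unless stated otherwise. The values of $c$ and $C$ may change from line to line.

Fix a subspace $V$ of dimension $m$ that contains $f$, and let $P$ be the orthogonal projector onto it. Put $\sigma:=\operatorname{dist}(\mathcal F,V)$ and $k_m:=1+\min\{m,d\}$. When $\sigma>0$, put
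$$\phi:=1+\ln(1/\sigma),\qquad \Psi:=\phi+\min\{\phi,m\}\ln k_m. \tag{2.1}$$

Let $\pi(\mu):=PB(\mu)|_V$. The Galerkin solution in $V$ is $v_\mu=(I-\pi(\mu))^{-1}f$. Its residual $r(\mu):=(I-B(\mu))(u_\mu-v_\mu)$ is
$$r(\mu)=(I-P)B(\mu)v_\mu=\sum_{j\ge1}r_j(\mu),\qquad r_j(\mu):=(I-P)B(\mu)\pi(\mu)^{j-1}f. \tag{2.2}$$
Each $r_j$ is a homogeneous polynomial of degree $j$, with $\|r_j\|\le\rho^j$ on $D$. Ellipticity and Céa's lemma give
$$(1-\rho)\operatorname{dist}(u_\mu,V)\le\|r(\mu)\|\le C\operatorname{dist}(u_\mu,V),\qquad\mu\in D. \tag{2.3}$$

We first show that a large error comes from a term of low degree, and that such a term can be detected from a few values on a ray.

**Lemma 2.1** *If $\sigma>0$, there are $\mu^*\in D$ and $1\le j\le C\min\{\phi,m\}$ such that $\|r_j(\mu^*)\|\ge e^{-C\phi}$.*

**Proof:** By (2.3), there is $\mu^*$ with $\|r(\mu^*)\|\ge(1-\rho)\sigma$.

Suppose first that $\phi\le m$. For a suitable $J=\lceil C\phi\rceil$, the terms of (2.2) with $j>J$ contribute at most $(1-\rho)\sigma/2$. One of the others has norm at least $(1-\rho)\sigma/(2J)\ge e^{-C\phi}$.

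Suppose next that $\phi>m$. Let $\chi$ be the characteristic polynomial of $\pi(\mu^*)$. Its roots lie in $[-\rho,\rho]$, so $\chi(1)\ge(1-\rho)^m$, and the absolute values of its coefficients sum to at most $2^m$. By the Cayley–Hamilton theorem, $(I-\pi(\mu^*))^{-1}$ is the value at $\pi(\mu^*)$ of
$$\frac{\chi(1)-\chi(z)}{\chi(1)(1-z)}.$$
This polynomial has degree less than $m$, and the absolute values of its coefficients sum to at most $m2^m(1-\rho)^{-m}$. Hence some $j\le m$ satisfies $\|r_j(\mu^*)\|\ge e^{-Cm}\sigma\ge e^{-C\phi}$. □

**Lemma 2.2** *Let $g(t)=\sum_{i\ge1}c_it^i$ with $|c_i|\le1$. If $J$ is an integer and $|c_j|\ge e^{-J}$ for some $j\le J$, then*
$$\max_{0\le l\le3J}\Big|g\Big(\frac{l}{384J}\Big)\Big|\ge e^{-14J}.$$

**Proof:** Put $M:=3J$ and $\theta:=1/128$, and call the maximum $\eta$. The polynomial $\sum_{i\le M}c_i\theta^iz^i$ is bounded by $\eta+\theta^M$ at the nodes $z=l/M$, $0\le l\le M$.

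The Lagrange polynomials for these nodes are $\prod_{l'\ne l}(Mz-l')/(l-l')$. The absolute values of all their coefficients sum to at most
$$\sum_{l=0}^M\frac{(2M)^M}{l!\,(M-l)!}=\frac{(4M)^M}{M!}\le11^M.$$
Therefore $348^{-J}\le|c_j|\theta^j\le11^{3J}(\eta+\theta^{3J})$. Since $(11\theta)^{3J}\le\frac12\,348^{-J}$, we obtain $\eta\ge\frac12\,348^{-J}11^{-3J}\ge e^{-14J}$. □

We use two known results. The first is the inequality of Brudnyi and Ganzburg [6]. If $K\subset\mathbb R^k$ is a convex body, $E\subset K$ has positive measure, and $p$ is a polynomial of degree at most $j$, then
$$\sup_K|p|\le\big(4k|K|/|E|\big)^j\sup_E|p|. \tag{2.4}$$

The second is the algorithm of Alon and Naor [1]. Given a rational matrix $M$, it finds in deterministic polynomial time sign vectors $\xi,\xi'$ that maximize $\xi^TM\xi'$ up to an absolute constant factor.

This allows us to maximize the norm of an affine map $\xi\mapsto w+T\xi$ over $D$, up to an absolute factor. To do so, apply the algorithm to $M=T^*T$ and keep the one of the two vectors for which $\|T\xi\|$ is larger. Then choose its sign so that $\|w+T\xi\|^2\ge\|w\|^2+\|T\xi\|^2$.

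The next lemma is our substitute for (1.3).

**Lemma 2.3** *There is a randomized algorithm that receives a problem in $\mathcal P_\rho$, a rational basis of $V$, and a tolerance $\varepsilon\in\{\frac12,\frac14,\dots\}$. It runs in time polynomial in the length of this input and returns $\hat\mu\in D$, whose coordinates have at most $C\ln(2/\varepsilon)\ln k_m$ binary digits. If $\sigma\ge\varepsilon$, then with probability at least $1/2$,*
$$\operatorname{dist}(u_{\hat\mu},V)\ge e^{-C\Psi}. \tag{2.5}$$

**Proof:** *Step 1: splitting the parameter.* The linear map $\mu\mapsto\pi(\mu)$ has rank $k\le\min\{m^2,d\}$. We find $z_1,\dots,z_k\in D$ such that the $\pi(z_i)$ form a basis of its range and
$$\pi(\mu)=\sum_{i=1}^ky_i(\mu)\pi(z_i),\qquad |y_i(\mu)|\le2,\quad\mu\in D. \tag{2.6}$$
This is an approximate barycentric spanner in the sense of [2]. It is an algorithmic form of the maximal determinant argument in [5, Theorem 4.1].

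Start with coordinate vectors whose images form a basis. The maximum over $D$ of each linear functional $y_i$ is attained at an explicit sign vector. If this maximum exceeds $2$, replace $z_i$ by that vector. By Cramer's rule, this more than doubles the absolute determinant of the $\pi(z_i)$ with respect to the initial basis. By Hadamard's inequality, the logarithm of this determinant is bounded by a polynomial in the input length. So (2.6) holds after polynomially many replacements.

Put $Zy:=\sum_iy_iz_i$ and $Q\mu:=\mu-Zy(\mu)$. Then $\pi(Q\mu)=0$, and $\|Q\mu\|_\infty\le2k+1$ on $D$. With $\Lambda:=4k+2$, we have
$$\mu(y,\xi):=\Lambda^{-1}(Zy+Q\xi)\in D,\qquad y\in[-1,1]^k,\quad\xi\in D.$$
The operator $\pi(\mu(y,\xi))$ does not depend on $\xi$. By (2.2), the map $\xi\mapsto r(\mu(y,\xi))$ is therefore affine.

*Step 2: the algorithm.* Choose an integer $J_0$ with
$$C_0(1+\ln(1/\varepsilon))(1+\ln k_m)\le J_0\le C\ln(2/\varepsilon)\ln k_m,$$
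where $C_0$ is fixed in Step 3. Draw $y$ uniformly from $[-1,1]^k$. For every
$$t=\frac l{384J},\qquad 1\le J\le J_0,\quad 0\le l\le3J,$$
find $\xi\in D$ that maximizes $\|r(\mu(ty,\xi))\|$ up to an absolute factor. Among the parameters $\mu(ty,\xi)$ so obtained, return one with the largest residual. We analyze this procedure first with exact $y$, and discuss rounding in Step 4.

*Step 3: the estimate.* Take $\mu^*$ and $j$ from Lemma 2.1, and let $w$ be the unit vector in the direction of $r_j(\mu^*)$. On $[-1,1]^{k+1}$ define
$$p_i(y,\tau):=\langle w,r_i(\mu(y,\tau\mu^*))\rangle .$$
Then $p_i$ is homogeneous of degree $i$ and $|p_i|\le1$. Since $\mu^*=2\Lambda\,\mu\big(\tfrac12y(\mu^*),\tfrac12\mu^*\big)$, we have
$$\sup|p_j|\ge(2\Lambda)^{-j}e^{-C\phi}.$$
By (2.4), on at least half of the cube,
$$|p_j(y,\tau)|\ge\tfrac12\big(16\Lambda(k+1)\big)^{-j}e^{-C\phi}. \tag{2.7}$$
Hence, with probability at least $1/2$, the drawn $y$ admits a $\tau$ for which (2.7) holds.

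We have $j\le C\min\{\phi,m\}$ and $\ln(16\Lambda(k+1))\le C\ln k_m$. We can therefore fix $C_0$ so that $J:=\lceil C_0\Psi\rceil$ satisfies $j\le J$, and the right side of (2.7) is at least $e^{-J}$. Since $\sigma\ge\varepsilon$, we also have $J\le J_0$. Apply Lemma 2.2 to
$$g(t)=\sum_ip_i(y,\tau)t^i=\langle w,r(\mu(ty,t\tau\mu^*))\rangle .$$
For one of the values of $t$ tried by the algorithm, the choice $\xi=t\tau\mu^*$ gives a residual of norm at least $e^{-14J}$. The residual of the returned parameter is at least a constant times this. Now (2.3) gives (2.5).

*Step 4: rounding.* In the actual algorithm, both $y$ and the output are truncated towards zero after $CJ_0$ binary digits. By (1.2), for large $C$ the resulting changes in $\operatorname{dist}(u_\mu,V)$ are as small a fixed fraction of $e^{-14J_0}$ as we wish. In view of (2.3), the estimate of Step 3 persists with another constant. All computations are now rational linear algebra and calls to the algorithm of [1], on data of polynomial length. □

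# 3 Convergence estimates

We now use Lemma 2.3 as the selection step of a greedy algorithm.

## 3.1 Direct comparison with the widths

**Theorem 3.1** *Let $0<\rho<1$. There is a randomized algorithm that receives a problem in $\mathcal P_\rho$, an integer $n\ge1$, and $\varepsilon\in\{\frac12,\frac14,\dots\}$, and returns snapshots $f_0,\dots,f_{2n-1}$. Its running time is polynomial in the size of the problem, $n$, and $\ln(1/\varepsilon)$. With probability at least $1-\varepsilon$, for all $1\le m\le n$,*
$$\sigma_{2m}\le\max\big\{\varepsilon,\ 3\,d_m^{\,c/\ln k_m}\big\} \tag{3.1}$$
*and*
$$\sigma_{2m}\le\max\big\{\varepsilon,\ 3\,k_m^m\,d_m^{\,c}\big\}. \tag{3.2}$$
*Here $k_m=1+\min\{m,d\}$, and $c>0$ depends only on $\rho$.*

**Proof:** Take $f_0:=u_0=f$. Given $V_i$, run the algorithm of Lemma 2.3 independently $\lceil\log_2(2n/\varepsilon)\rceil$ times. Let $f_i$ be the snapshot at the returned parameter with the largest residual.

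The bound on the number of digits in Lemma 2.3 gives one polynomial bound for the bit lengths of all the snapshots. So the total running time is polynomial. With probability at least $1-\varepsilon$, every step with $\sigma_i\ge\varepsilon$ includes a run that satisfies (2.5). We work on this event.

Suppose that $\sigma_{2m}>\varepsilon$, and define $\phi$ and $\Psi$ by (2.1) with $\sigma=\sigma_{2m}$. The $\sigma_i$ are nonincreasing and $\ln k_{2m}\le2\ln k_m$. Hence (2.3) and (2.5) give
$$\operatorname{dist}(f_i,V_i)\ge e^{-C\Psi},\qquad 0\le i<2m. \tag{3.3}$$
For $i=0$ we have used $\|f\|\ge(1-\rho)\sigma_0$.

As in [5, §2], write $f_0,\dots,f_{2m-1}$ in their Gram–Schmidt basis. They become the rows $g_i$ of a lower triangular matrix with $|g_{i,i}|=\operatorname{dist}(f_i,V_i)$. By [9, Lemma 2.1], every $m$-dimensional subspace $W\subset\mathbb R^{2m}$ satisfies
$$\prod_ig_{i,i}^2\le\Big(\frac1m\sum_i\|P_Wg_i\|^2\Big)^m\Big(\frac1m\sum_i\|g_i-P_Wg_i\|^2\Big)^m .$$
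Let $W$ contain the projection onto $V_{2m}$ of an optimal space for $d_m$. The right side is then at most $(4d_m^2)^m$, so $\min_i|g_{i,i}|\le\sqrt{2d_m}$. Together with (3.3), this shows that $d_m>0$ and
$$c\ln(1/d_m)\le\phi+\min\{\phi,m\}\ln k_m .$$
Recall that $\sigma_{2m}=e^{1-\phi}$. Bounding the minimum by $\phi$ gives (3.1), and bounding it by $m$ gives (3.2). □

## 3.2 Exponential rates

**Corollary 3.2** *Let $M,a,\alpha>0$. On the problems in $\mathcal P_\rho$ with $d_m\le Me^{-am^\alpha}$ for all $m\ge1$, a polynomial time method attains the rate*
$$C\exp(-cn^\alpha/\ln n).$$
*If $\alpha>1$, it attains the rate $Ce^{-cn^\alpha}$. The constants depend only on $\rho,M,a,\alpha$.*

**Proof:** Apply Theorem 3.1 with $\lfloor n/2\rfloor$ in place of $n$, and with $\log_2(1/\varepsilon)=2+n^{\lceil\alpha\rceil}$. The first claim follows from (3.1). The second follows from (3.2), since $m\ln(m+1)=o(m^\alpha)$ when $\alpha>1$. □

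**Remark 3.3** The algorithm also provides a stopping test. On the event used in the proof of Theorem 3.1, (2.5) gives
$$\sigma_m\le\max\big\{\varepsilon,\ 3\operatorname{dist}(f_m,V_m)^{c/\ln k_m}\big\},\qquad 1\le m<2n.$$
Thus a computed quantity bounds the error over the whole parameter domain.

# 4 Lower bounds for all polynomial time methods

The classes of problems below increase with $\rho$. In the proofs we may therefore assume that $\rho\le1/2$ is rational. We put $\lambda:=\rho/2\le1/4$.

## 4.1 From subspaces to satisfying assignments

Valiant and Vazirani [17] proved the following. If a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Throughout, $\varphi$ is a circuit of size $s$ with exactly one satisfying assignment $x^*$, and $h$ is an $\mathbb F_2$-linear map from its inputs to $\mathbb F_2^\ell$. We may assume that $s$ is large. The next lemma uses a kind of pruning that is familiar in complexity theory; compare [16].

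**Lemma 4.1** *Let $\ell=\ell(s)=O(\ln s)$ be computable in time polynomial in $s$. Suppose that a randomized polynomial time algorithm, given $\varphi$ and $h$, returns a list of at most $2^\ell/32$ elements of $\mathbb F_2^\ell$ that contains $h(x^*)$ with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof:** Run the algorithm $s$ times and keep the elements that occur in more than half of the lists. This gives a list of at most $2^\ell/16$ elements, which misses $h(x^*)$ with probability exponentially small in $s$.

We maintain a set $\mathcal C$ of at most $2^\ell$ strings of equal length, one of which is a prefix of $x^*$. Start with the empty string. In each round, extend every string by one bit in both ways. If now $|\mathcal C|>2^\ell$, draw a uniformly random linear map $h$ of these prefixes into $\mathbb F_2^\ell$. Then
$$\mathbb E\sum_a|\mathcal C\cap h^{-1}(a)|^2\le|\mathcal C|+2^{-\ell}|\mathcal C|^2\le2^{1-\ell}|\mathcal C|^2 .$$
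Except with probability $2^{-s}$, one of $s$ independent draws makes the sum at most $2^{2-\ell}|\mathcal C|^2$.

Compute the list for that $h$, and discard the strings whose image is not in it. By the Cauchy–Schwarz inequality, at most $|\mathcal C|/2\le2^\ell$ strings remain.

After at most $s$ rounds, $\mathcal C$ contains $x^*$ with probability at least $1/2$. We find it by evaluating $\varphi$ on $\mathcal C$. □

To obtain such lists, we construct from $\varphi$ and $h$, in polynomial time, a problem and orthonormal vectors
$$e_{a,i},\qquad a\in\mathbb F_2^\ell,\quad 1\le i\le n',$$
each proportional to a rational vector. The construction will have two properties, for a suitable $\Delta>0$.

**P1:** The widths of the problem satisfy the assumed bound.

**P2:** For $a=h(x^*)$ and every $i$, there are $\mu,\mu'\in D$ and $\Delta'\ge\Delta$ such that $u_\mu-u_{\mu'}=2\Delta'e_{a,i}$.

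Put $n:=2^\ell n'/64$. Given a space $V$ of dimension at most $n$, list those $a$ for which $\operatorname{dist}(e_{a,i},V)\le1/2$ for all $i$. Since $\sum_{a,i}\|P_Ve_{a,i}\|^2\le n$, the list has at most $4n/(3n')\le2^\ell/32$ elements. By **P2**, it contains $h(x^*)$ whenever
$$\operatorname{dist}(\mathcal F,V)\le\Delta/2. \tag{4.1}$$
In each proof it is therefore enough to show that the supposed method produces a space satisfying (4.1).

## 4.2 Exponential rates

**Theorem 4.2** *Let $0<\rho<1$, let $0<\alpha<1$ be rational, and let $0<\beta<1$ and $c,C>0$. Suppose that a polynomial time method attains the rate*
$$C\exp\big(-cn^\alpha/(\ln n)^\beta\big) \tag{4.2}$$
*on the problems in $\mathcal P_\rho$ with $d_m\le e^{-m^\alpha}$ for all $m\ge0$. Then $\mathrm{NP}=\mathrm{RP}$.*

We use the theorem of Dinur, Fischer, Kindler, Raz and Safra [10], as stated in [11, Theorem 1.5]. For every $0<\beta'<1$, there are a constant $q$ and a polynomial time reduction with the following properties. It maps a circuit of size $s$ to a list $\Omega$ of constraints. Each constraint involves $q$ variables with values in an alphabet $\Sigma$ of size polynomial in $1/\delta$, where
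$$\delta=2^{-(\log_2s)^{\beta'}}.$$
If the circuit is satisfiable, some assignment satisfies every constraint. Otherwise no assignment satisfies more than a fraction $\delta$ of them.

The proof encodes a sequence of tests in a Neumann series, as in [13]. It reads a symbol from a vector of signs by a Walsh transform, as in [3].

**Proof:** Fix a rational $\beta'\in(\beta,1)$. Put $\ell:=\lceil\log_2s\rceil$, $b:=2^\ell$ and $\Gamma:=\ln(1/\delta)$. For each $a\in\mathbb F_2^\ell$, apply the reduction to the circuit $\varphi(x)\wedge(h(x)=a)$, whose size lies between $s$ and a polynomial in $s$. Only the circuit with $a=h(x^*)$ is satisfiable.

By padding, we may assume that all $b$ systems have the same number $|\Omega|$ of constraints and the same alphabet. By adding symbols that are always rejected, we make $|\Sigma|$ a power of two. By replacing repeated variables with dummy ones, we make the $q$ variables of each constraint distinct.

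*Step 1: the problem.* It is a direct sum of $b$ chains, one for each $a$, with separate parameters and the Euclidean inner product. We describe one chain.

Let $H$ be the symmetric Walsh matrix of order $|\Sigma|$, with entries $\pm1$. Each variable $p$ of the system receives a block $\mu^p\in[-1,1]^\Sigma$ of parameters, and we put
$$v_p:=H\mu^p/|\Sigma|.$$
Then $\|v_p\|\le1$. By taking a column of $H$ for $\mu^p$, we can make $v_p$ any coordinate vector. The chain has further parameters $\mu_0\in[-1,1]$ and $\nu\in[-1,1]^{n'}$.

For a constraint $\omega$ on the variables $p_1,\dots,p_q$, a *gate* is a sequence of layers and linear maps
$$\mathcal K_0\to\mathcal K_1\to\dots\to\mathcal K_q\to\mathcal K_q'\to\dots\to\mathcal K_0' .$$
Both $\mathcal K_i$ and $\mathcal K'_i$ are copies of $(\mathbb R^\Sigma)^{\otimes i}$, so the first and last layers are one-dimensional. The maps are as follows:

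- The first $q$ maps are $\xi\mapsto\xi\otimes v_{p_i}$.
- The middle map is $\mu_0\Pi_\omega$, where $\Pi_\omega$ projects onto the coordinates that satisfy $\omega$.
- The last $q$ maps are the adjoints of the first $q$, in reverse order.

The chain consists of $k$ gates, with the last layer of each identified with the first layer of the next. Here $k$ is a multiple of $|\Omega|$, and every constraint is used equally often. After the last gate comes a layer $\mathbb R^{n'}$ of *leaves*, reached by the map $1\mapsto\nu/n'$. Its coordinate vectors are the $e_{a,i}$.

Let $E(\mu)$ be the operator formed by all these forward maps. It is linear in $\mu$ and has norm at most one on $D$. Put
$$B(\mu):=\lambda\big(E(\mu)+E(\mu)^T\big).$$
Let $f$ equal $t>0$ in the first coordinate of each chain and zero elsewhere. The numbers $n',k,t$ are chosen in Step 4.

*Step 2: the chains with $a\ne h(x^*)$.* Fix $\mu\in D$ and write $v_p=\|v_p\|\hat v_p$ with unit vectors $\hat v_p$. Give the variables independent random values, where $p$ takes the value $\varsigma\in\Sigma$ with probability $\hat v_p(\varsigma)^2$. Let $P_\omega$ be the probability that $\omega$ is satisfied. The average of the $P_\omega$ is at most $\delta$.

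Consider a gate for $\omega$, and let $z$ be the value of $u_\mu$ in its first layer. The restriction $u'$ of $u_\mu$ to all later layers of the chain solves
$$(I-B')u'=\lambda zv_{p_1},$$
where $B'$ is the corresponding compression of $B(\mu)$. Let $w$ be the Galerkin solution of this equation in $\mathcal K_1\oplus\dots\oplus\mathcal K_q$.

Put $\psi_i:=\hat v_{p_1}\otimes\dots\otimes\hat v_{p_i}\in\mathcal K_i$. The span of $\psi_1,\dots,\psi_q$ contains the right side and is invariant under the compression of $B(\mu)$ to these $q$ layers. Hence $w=\sum_ic_i\psi_i$, with $|c_q|\le\|w\|\le2\lambda|z|$.

The residual of $w$ is $\lambda\mu_0c_q\Pi_\omega\psi_q\in\mathcal K'_q$, and $\|\Pi_\omega\psi_q\|^2=P_\omega$. Consequently,
$$\|u'-w\|\le4\lambda^2|z|\sqrt{P_\omega}\le|z|\sqrt{P_\omega}.$$
This bounds the norm of $u_\mu$ on all layers from $\mathcal K_q'$ onward. We multiply these bounds along the chain and apply the arithmetic–geometric mean inequality to the $P_\omega$. It follows that
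$$\text{the norm of }u_\mu\text{ on the leaves of all chains }a\ne h(x^*)\text{ is at most }\delta^{k/2}\|u_\mu\|. \tag{4.3}$$

*Step 3: the chain with $a=h(x^*)$.* Let the $v_p$ be the coordinate vectors of a satisfying assignment. Take $\mu_0=1$ and let $\nu$ be the $i$-th coordinate vector. Set the parameters of the other chains to zero.

All entries of $B(\mu)$ are now nonnegative, and the product of the forward maps in each gate of this chain is $1$. The Neumann series shows that the $e_{a,i}$-coordinate of $u_\mu$ is at least
$$\Delta:=t\lambda^{(2q+1)k+1}/n'.$$
Replacing $\nu$ by $-\nu$ changes the sign of this coordinate and leaves all others unchanged. This proves **P2**.

*Step 4: the choice of $n',k,t$.* Let $n':=b^K$, where $K$ is a large constant integer. Choose a multiple $k$ of $|\Omega|$ and a power of two $t$ such that
$$2(2bn')^\alpha\le k\Gamma\le4(2bn')^\alpha,\qquad e^{-2(2n')^\alpha}\le2bt\le e^{-(2n')^\alpha}.$$
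Such a $k$ exists for large $K$, because $|\Omega|$ is polynomial in $s$.

The number of coordinates other than leaves is at most
$$b\big(1+k(2q+1)|\Sigma|^q\big)\le s^{O(1)}(n')^\alpha,$$
where the exponent of $s$ does not depend on $K$. Since $\alpha<1$, this is at most $n'$ for large $K$. Thus $N\le2bn'$, and the problem has polynomial size. It belongs to $\mathcal P_\rho$.

We have $\|u_\mu\|\le2t\sqrt b\le e^{-(2n')^\alpha}$, which gives **P1** for $m\le2n'$. For $2n'\le m\le N$, approximate by the span of all coordinates other than the leaves of the chains $a\ne h(x^*)$. By (4.3),
$$d_m\le\delta^{k/2}\le e^{-(2bn')^\alpha}\le e^{-m^\alpha}.$$
For $m>N$ the widths vanish. This proves **P1**.

Finally, $n=bn'/64$, so $\ln n$ is comparable to $\ln s$. For large $s$ we have $(2n')^\alpha=(128n/b)^\alpha\le n^\alpha/\Gamma$. Therefore
$$\ln(1/\Delta)=O(n^\alpha/\Gamma)=O\big(n^\alpha/(\ln n)^{\beta'}\big). \tag{4.4}$$
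As $\beta'>\beta$, the bound (4.2) is less than $\Delta/2$ for large $s$. This gives (4.1), and Lemma 4.1 applies. □

**Remark 4.3** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time method satisfies (1.4) with a smaller power of the logarithm, even if $2n$ is replaced by any fixed multiple of $n$.

The sliding scale conjecture [11, Conjecture 1.3] asserts that the reduction used above exists with $\delta=1/s$. If so, the same proof gives (4.4) with $\beta'=1$. Then the rate $C\exp(-cn^\alpha/\ln n)$ is itself unattainable for sufficiently large $c$, unless $\mathrm{NP}=\mathrm{RP}$.

## 4.3 Polynomial decay

Let $\mathcal D_\rho$ be the class of those problems in $\mathcal P_\rho$ that have the following form. The space $\mathcal H$ consists of the functions on a grid $\{1,\dots,M\}^3$, modulo constants, and
$$a_\mu(U,W)=\sum_{e=\{x,y\}}\bar a_e\big(1+\psi_e\mu_{j(e)}\big)(U_x-U_y)(W_x-W_y),\qquad \bar a_e>0,\quad|\psi_e|\le\rho .$$
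The sum is over the edges of the grid, and $L$ consists of one point source and one sink.

This is the seven-point scheme for a diffusion equation with natural boundary conditions. Each conductivity depends on at most one parameter, and deviates from its nominal value by at most the fraction $\rho$. The nominal values $\bar a_e$ may vary strongly in space. As before, the norm is the energy norm at $\mu=0$.

**Theorem 4.4** *Let $0<\rho<1$ and $\alpha,\beta,C>0$. Suppose that a polynomial time method attains the rate $Cn^{-\beta}$ on the problems in $\mathcal D_\rho$ with $d_m\le m^{-\alpha}$ for all $m\ge1$. Then $\mathrm{NP}=\mathrm{RP}$.*

We use Håstad's theorem [14]. For every $\delta>0$, a circuit can be transformed in polynomial time into a list of equations
$$\xi_{p^1}\xi_{p^2}\xi_{p^3}=\varsigma,\qquad\varsigma\in\{\pm1\},$$
each in three distinct variables with values $\pm1$. If the circuit is satisfiable, some assignment satisfies at least a fraction $1-\delta$ of the equations. Otherwise no assignment satisfies more than a fraction $\frac12+\delta$.

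We include all six orderings of each equation, so that
$$\mathcal T(\xi^1,\xi^2,\xi^3):=\mathbb E\big[\varsigma\,\xi^1_{p^1}\xi^2_{p^2}\xi^3_{p^3}\big]$$
is a symmetric trilinear form. The expectation is over a uniformly chosen equation.

In the unsatisfiable case, $\mathcal T(\xi,\xi,\xi)\le2\delta$ on sign vectors. This cubic is odd and multilinear, so its absolute value is at most $2\delta$ on the solid cube. Polarization costs a factor $3^3/3!$ and gives
$$|\mathcal T(\xi^1,\xi^2,\xi^3)|\le9\delta\,\|\xi^1\|_\infty\|\xi^2\|_\infty\|\xi^3\|_\infty. \tag{4.5}$$

**Proof:** We may assume that $\alpha$ is an integer. Put $C_1:=8\cdot4^\alpha\lambda^{-3}$. Fix a power of two $b$ with $b^\beta\ge2C_1$, and put $\delta:=2^{-b}b^{-\alpha}\le1/4$.

Let $G:=\mathbb F_2^{\log_2b}$, with the uniform probability measure and the characters $\chi_a(i):=(-1)^{a\cdot i}$. For an integer $R=O(\ln s)$ chosen in Step 4, put $\ell:=R\log_2b$ and $n':=1$. Write $h=(h_1,\dots,h_R)$, where each $h_j$ takes values in $G$, and put $a_j^*:=h_j(x^*)$.

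We first construct a problem on an auxiliary graph, and then transfer it to the grid.

*Step 1: the graph.* Fix $1\le j\le R$. For each $a\in G$, apply Håstad's reduction to $\varphi(x)\wedge(h_j(x)=a)$. A point $\omega$ of the sample space $\Omega_j$ consists of one equation $(p_a^1,p_a^2,p_a^3,\varsigma_a)$ from each of the $b$ systems, together with two vectors $g,g'\in\{\pm1\}^G$. Since $b$ is constant,
$$1+2b|\Omega_j|\le K,$$
where $K$ is a fixed integer power of $s$ that does not depend on $R$ or $h$.

The parameters of stage $j$ are the entries of three tables $X^1,X^2,X^3$. Each table is indexed by a tuple of variables, one from each system, and a vector in $\{\pm1\}^G$. Write $\mathbf p^l=(p^l_a)_{a\in G}$. To $i\in G$ and $\omega\in\Omega_j$ we assign the three parameters
$$x=X^1(\mathbf p^1,g),\qquad y=X^2(\mathbf p^2,g'),\qquad z=X^3(\mathbf p^3,g''),\qquad g''_a:=g_ag'_a\varsigma_a\chi_a(i). \tag{4.6}$$
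This pattern and its Fourier analysis are modeled on the test in [14].

The graph has *terminals* $\mathbf i\in G^j$ of mass $2b^{-j}$, for $0\le j\le R$. The terminal with $j=0$ is the root. For every $\mathbf i\in G^{j-1}$, $i\in G$ and $\omega\in\Omega_j$, join $\mathbf i$ to $(\mathbf i,i)$ by a path with two new interior vertices. Its three edges carry the parameters $x,y,z$, in this order. Each has weight $b^{-j}/|\Omega_j|$, and each interior vertex has twice this weight as its mass. All terminals of one level use the same tables.

Write $m_v$ for the mass of a vertex, $c_e$ for the weight of an edge, and $\mu_e$ for its parameter. Define
$$\|u\|^2:=\sum_vm_vu_v^2,\qquad (B(\mu)u)_v:=\frac\rho{m_v}\sum_{e=\{v,v'\}}c_e\mu_eu_{v'} .$$
The operator $B(\mu)$ is self-adjoint. Since $\sum_{e\ni v}c_e\le m_v$, it has norm at most $\rho$, both in this norm and in the maximum norm. Let $f$ equal $t$ at the root and zero elsewhere.

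*Step 2: the solution is a tensor product.* Let $U$ and $W$ be the values of $u_\mu$ at $\mathbf i\in G^{j-1}$ and at $(\mathbf i,i)$. On a path between them, the interior values satisfy
$$Y=\lambda(xU+yY'),\qquad Y'=\lambda(yY+zW).$$
Thus
$$Y'=\frac{\lambda^2xyU+\lambda zW}{1-\lambda^2y^2}.$$

The values in the part of the graph that descends from $(\mathbf i,i)$ are determined linearly by $W$. They are at most $|W|$ in absolute value, by contraction in the maximum norm. The equations in this part are the same for all terminals of level $j$. Hence the equation at $(\mathbf i,i)$ has the form
$$W=\lambda\,\mathbb E_\omega[zY']+\kappa_jW,\qquad|\kappa_j|\le\lambda,$$
where $\kappa_j$ depends only on $j$ and $\mu$, and $\kappa_R=0$. Solving gives $W=w_j(i)U$, with
$$w_j(i)=\frac{\lambda^3T_j(i)}{1-\kappa_j-\lambda^2S_j},\qquad T_j(i):=\mathbb E_\omega\frac{xyz}{1-\lambda^2y^2},\qquad S_j:=\mathbb E_\omega\frac{z^2}{1-\lambda^2y^2}. \tag{4.7}$$

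The number $S_j$ does not depend on $i$, because $g''$ is uniform and independent of $g'$ and the equations. The denominator of $w_j(i)$ lies in $[\frac12,2]$, and $|w_j(i)|\le1$. In the same way, the value at the root is $U_0=t/(1-\kappa_0)\in[t/2,2t]$.

Let $\mathcal H_j$ be the space of functions supported on the terminals of level $j$ and the interior vertices of the paths leaving them. Then $\mathcal H$ is the orthogonal sum of the $\mathcal H_j$, and isometrically
$$\mathcal H_j=L_2(G)^{\otimes j}\otimes\mathcal K_j .$$
Here $\mathcal K_j$ is a weighted $\ell_2$ space of dimension at most $K$ and total mass at most $6$. The component of $u_\mu$ in $\mathcal H_j$ is
$$w_1\otimes\dots\otimes w_j\otimes\eta_j,\qquad\|\eta_j\|\le2t\sqrt6\le5t. \tag{4.8}$$

*Step 3: the widths.* Put $F_1:=X^1$, $F_2:=X^2/(1-\lambda^2(X^2)^2)$ and $F_3:=X^3$. These tables are bounded by $1$, $16/15$ and $1$. Expand each in the Walsh functions $\prod_{a\in S}g_a$, $S\subset G$, of its second argument. Averaging over $g$ and $g'$ in (4.6) gives
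$$T_j=\sum_{S\subset G}\tau_S\prod_{a\in S}\chi_a,\qquad \tau_S=\mathbb E\Big[\hat F_1(\mathbf p^1,S)\hat F_2(\mathbf p^2,S)\hat F_3(\mathbf p^3,S)\prod_{a\in S}\varsigma_a\Big].$$

Suppose that $S$ contains some $a\ne a_j^*$. Fix the equations of all the other systems and apply (4.5) to system $a$. This gives $|\tau_S|\le10\delta$.

Let $w_j'$ be the orthogonal projection of $w_j$ onto $\operatorname{span}\{1,\chi_{a_j^*}\}$, and put $w_j'':=w_j-w_j'$. By (4.7), for every $\mu\in D$,
$$\|w_j'\|\le1,\qquad\|w_j''\|\le20\lambda^32^b\delta\le b^{-\alpha}.$$

Expand (4.8) accordingly into $2^j$ terms. For $l\ge0$, keep the terms with at most $l$ factors $w''$. They lie in a space that is independent of $\mu$ and has dimension at most $4^jb^lK$. Each discarded term has norm at most $5tb^{-\alpha(l+1)}$. Summing over $j$, with $K_0:=2\cdot4^RK$, we get
$$d_0\le10\cdot2^Rt,\qquad d_{K_0b^l}\le10\cdot2^Rt\,b^{-\alpha(l+1)} .$$
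Choose $t:=K_0^{-\alpha}/(40\cdot2^R)$. Considering separately $m<K_0$ and $K_0b^l\le m<K_0b^{l+1}$, we obtain
$$d_m(\mathcal F)\le\tfrac14m^{-\alpha},\qquad m\ge1. \tag{4.9}$$

*Step 4: property **P2**.* In stage $j$, let $\xi$ satisfy at least a fraction $1-\delta$ of the equations of system $a=a_j^*$. Give all three tables the entries
$$X^l(\mathbf p,g):=\xi_{p_a}g_a .$$
Then $y^2=1$ and $T_j=(1-\lambda^2)^{-1}\mathcal T(\xi,\xi,\xi)\chi_a$, with $\mathcal T(\xi,\xi,\xi)\ge1/2$. So $w_j$ is a multiple of $\chi_{a_j^*}$, with coefficient at least $\lambda^3/4$.

For $\mathbf a\in G^R$, let $e_{\mathbf a,1}$ be the unit vector supported on the terminals of level $R$ that is a positive multiple of $\chi_{a_1}\otimes\dots\otimes\chi_{a_R}$. Negating the table $X^3$ of stage $R$ changes the sign of the solution on these terminals and nowhere else. Hence **P2** holds with
$$\Delta:=\frac t2\Big(\frac{\lambda^3}4\Big)^R=\frac1{80}(2K)^{-\alpha}C_1^{-R}.$$
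For $n=b^R/64$ we have $Cn^{-\beta}\le64^\beta C(2C_1)^{-R}$. We can therefore choose $R=O(\ln s)$ so that $n\ge2$ and
$$Cn^{-\beta}\le\Delta/4. \tag{4.10}$$
The graph then has size polynomial in $s$.

*Step 5: transfer to the grid.* We first pass to a network with positive conductances, using the double cover of Gremban [12]. Its nodes are the pairs $(v,\epsilon)$, $\epsilon=\pm1$. For an edge $e=\{v,v'\}$, join $(v,\epsilon)$ to $(v',\epsilon')$ with conductance
$$\tfrac14c_e(1+\rho\epsilon\epsilon'\mu_e).$$
Also join $(v,1)$ to $(v,-1)$ with conductance $\frac14(m_v-\sum_{e\ni v}c_e)$, whenever this is positive. Place a source and a sink of strength $t$ at the two copies of the root.

The energy of the odd function $(v,\epsilon)\mapsto\epsilon u_v$ is exactly $\langle(I-B(\mu))u,u\rangle$, and its load is $\langle f,u\rangle$. Odd and even functions are orthogonal in energy, and the load vanishes on even functions. Thus the odd extension of $u_\mu$ solves the network equations.

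Number the nodes of the network $1,\dots,M$. Partition the grid $\{1,\dots,M\}^3$ into the connected sets
$$\Gamma_k:=\{(k,j,1):1\le j\le M\}\cup\{(i,k,l):1\le i\le M,\ 2\le l\le M\}.$$
For a large integer $\Theta$, assign conductances to the grid edges as follows:

- If $k<k'$ are adjacent in the network, the edge from $(k,k',1)$ to $(k,k',2)$ receives their network conductance.
- Edges inside a set $\Gamma_k$ receive $\Theta$.
- All other edges receive $1/\Theta$.

Choose a base point in each $\Gamma_k$, and put the source and the sink at the appropriate base points. Let $\tilde u_\mu$ be the solution on the grid, and let $\tilde{\mathcal F}$ be the set of these solutions. Let $Ju$ be the grid function that is constant on each $\Gamma_k$, with the values of the odd extension of $u$. For $\Theta\ge12M^3/\min_vm_v$,
$$\|u\|\le\|Ju\|\le2\|u\|. \tag{4.11}$$

We estimate the residual of $Ju_\mu$. Given a grid function $W$, let $\bar W$ be constant on each $\Gamma_k$ and equal to $W$ at the base point. Summation along a path in $\Gamma_k$ gives
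$$|W-\bar W|\le M^{3/2}\Theta^{-1/2}\|W\|$$
at every grid point. Write $a_\mu^{\rm net}$ and $a^{\rm out}$ for the contributions to the form from the edges of the first and third kinds. The network equations give $L(W)=a_\mu^{\rm net}(Ju_\mu,\bar W)$. Therefore
$$L(W)-a_\mu(Ju_\mu,W)=a_\mu^{\rm net}(Ju_\mu,\bar W-W)-a^{\rm out}(Ju_\mu,W).$$
The network conductances and the absolute values of $Ju_\mu$ are at most one. So the right side is at most $6M^4\Theta^{-1/2}\|W\|$ in absolute value, and
$$\|\tilde u_\mu-Ju_\mu\|\le\zeta:=12M^4\Theta^{-1/2},\qquad\mu\in D. \tag{4.12}$$

Choose $\Theta$, of polynomial size, so that (4.11) holds and $\zeta\le\frac14\min\{\Delta,M^{-3\alpha}\}$. The load has norm $\|\tilde u_0\|\le2\sqrt2\,t+\zeta\le1/2$, so the grid problem belongs to $\mathcal D_\rho$. By (4.9), (4.11) and (4.12),
$$d_m(\tilde{\mathcal F})\le\tfrac12m^{-\alpha}+\zeta\le m^{-\alpha},\qquad1\le m\le M^3,$$
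and the later widths vanish.

The supposed method therefore applies. With probability at least $2/3$, it returns a space $\tilde V$ of dimension at most $n$ with $\operatorname{dist}(\tilde{\mathcal F},\tilde V)\le Cn^{-\beta}$. Project $\tilde V$ orthogonally onto the range of $J$, and let $V$ be the preimage under $J$ of the result. By (4.10)–(4.12),
$$\operatorname{dist}(\mathcal F,V)\le Cn^{-\beta}+\zeta\le\Delta/2 .$$
This is (4.1), and Lemma 4.1 completes the proof. □

**Remark 4.5** Unless $\mathrm{NP}=\mathrm{RP}$, a parameter satisfying (1.3) cannot be found in polynomial time on $\mathcal D_\rho$, for any fixed $\gamma>0$.

Otherwise we could perform $n$ such steps, rounding each parameter to $O(\ln n)$ digits. By (1.2), this is a weak greedy algorithm with constant $\gamma/2$ as long as the error exceeds $n^{-\alpha}$. By [5, Theorem 3.1], it would attain a rate $Cn^{-\alpha}$ on the class in Theorem 4.4.
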